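# Short Proofs for the Variational Policy Gradient Method with General Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Koppel, Bedi, Szepesvári and Wang (2020) studied reinforcement learning with a concave utility of the occupancy measure. Their Variational Policy Gradient Theorem expresses the policy gradient through a saddle point problem. Their convergence theorem gives projected gradient ascent a global $O(1/k)$ rate, and an exponential rate for strongly concave utilities. We give short, self-contained proofs of both theorems under weaker hypotheses. The first follows by evaluating the saddle function at one dual point and one primal point. The second follows from two substitutions into one elementary inequality about a gradient step. This argument reaches the stated exponential rate, which the original proof misses by a factor of two in the condition number.

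## 1 Introduction

In classical reinforcement learning (RL), the objective is a cumulative reward, and is therefore linear in the state-action occupancy measure. Exploration, imitation and safety penalties lead instead to concave functions of this measure, for which dynamic programming is unavailable.

Zhang et al. [1] showed that policy search still works for such objectives. Their paper has two main results: the Variational Policy Gradient Theorem (their Theorem 3.1) and the global convergence rates (their Theorem 4.4). To prove the first, they constrain both players, show that the constraints are inactive, apply Fenchel duality, and pass to the limit in an implicit equation. To prove the second, they optimize an interpolation weight and solve a quadratic recursion by cases. This raises a question:

> *How much of this work do the two theorems require?*

We prove both theorems directly, keeping the numbering of [1].

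- We obtain the Variational Policy Gradient Theorem from one two-sided bound. The proof needs no auxiliary constraints, biconjugation, optimality equations or continuity of the gradient.
- We show that a gradient step is at least as good as every feasible point in a ball around the old iterate, with radius determined by the slope at the new iterate. The reciprocal optimality gaps then telescope. The same inequality gives the exponential rate with the constant stated in [1].
- The global optimality of stationary points and the tabular rate follow in a few more lines.

We do not treat the sampling error bound in [1, Theorem 3.2].

**Related Work.** The idea of interpolating toward the optimum in occupancy space is taken from [1]. Fatkhullin, He and Hu [2] developed it for general hidden convex problems. Supplement A gives the sources of the other ingredients and compares the closest results.

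**Notation.** The Euclidean norm is $\|\cdot\|$, Euclidean projection onto $\Theta$ is $\mathrm{Proj}_\Theta$, and $[t]_+=\max\{t,0\}$. A vector $u$ lies in the Fréchet superdifferential $\hat\partial f(x)$ if $f(y)\le f(x)+\langle u,y-x\rangle+o(\|y-x\|)$ as $y\to x$.

## 2 Problem Formulation

Fix a Markov decision process with $S$ states, $A$ actions, transition probabilities $P_a(s,s')$, initial distribution $\xi$ and discount factor $\gamma\in(0,1)$. A stationary policy $\pi$ has occupancy measure

$$
\lambda^\pi_{sa}=\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s,\ a_t=a\mid \pi,\ s_0\sim\xi)
$$

and normalized state distribution $d^\pi_\xi(s)=(1-\gamma)\sum_a\lambda^\pi_{sa}$.

Policies $\pi_\theta$ are indexed by a convex set $\Theta\subset\mathbb R^d$ with more than one point, and we write $\lambda(\theta)=\lambda^{\pi_\theta}$. The utility $F:\mathbb R^{SA}\to[-\infty,\infty)$ is concave and equals $-\infty$ outside its domain. The problem is

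$$
\max_{\theta\in\Theta}\ R(\theta):=F(\lambda(\theta)). \tag{2.1}
$$

We call $F$ *$\mu$-strongly concave* for a norm $\|\cdot\|_\diamond$ if, for all $\lambda,\lambda'\in\lambda(\Theta)$ and $\alpha\in[0,1]$,

$$
F((1-\alpha)\lambda+\alpha\lambda')\ge(1-\alpha)F(\lambda)+\alpha F(\lambda')+\frac\mu2\alpha(1-\alpha)\|\lambda-\lambda'\|_\diamond^2 .
$$

The case $\mu=0$ is ordinary concavity.

## 3 Variational Formula for the Policy Gradient

Let $V(\theta;z)=\langle z,\lambda(\theta)\rangle$ be the value of $\pi_\theta$ for the reward $z$. Let $F^*(z)=\inf_\nu\{\langle z,\nu\rangle-F(\nu)\}$ be the concave conjugate of $F$.

**Theorem 3.1 (Variational Policy Gradient Theorem).** *Suppose that $F$ is finite near $\lambda(\theta)$ and differentiable at that point, and that $V(\cdot\,;z)$ is differentiable at $\theta$ for every $z$. Then the maximizer below exists and is unique for each $\delta>0$, and*

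$$
\nabla R(\theta)=\lim_{\delta\to0_+}\ \operatorname*{argmax}_x\ \inf_z\Big\{V(\theta;z)+\delta\nabla_\theta V(\theta;z)^\top x-F^*(z)-\frac\delta2\|x\|^2\Big\}. \tag{3.1}
$$

In [1], $F$ is assumed continuously differentiable on a neighborhood of $\lambda(\theta)$.

The idea of the proof is that the choice $z=\nabla F(\lambda(\theta))$ places the function of $x$ below a paraboloid with vertex at $\nabla R(\theta)$. At the vertex, the function is within $o(\delta)$ of the paraboloid, so its maximizer must be nearby. All proofs appear in the supplement.

## 4 Global Convergence of Projected Gradient Ascent

We now study the iteration

$$
\theta^{k+1}=\mathrm{Proj}_\Theta\{\theta^k+\eta\nabla R(\theta^k)\},\qquad\theta^0\in\Theta. \tag{4.1}
$$

### 4.1 Stationary points are optimal

**Assumption 4.1.** The sets $\Theta$ and $\lambda(\Theta)$ are closed and convex, and $\lambda(\cdot)$ is a bijection between them. For some norm $\|\cdot\|_\diamond$ and some $\ell>0$, its inverse $g$ satisfies $\|g(\lambda)-g(\lambda')\|\le\ell\|\lambda-\lambda'\|_\diamond$ on $\lambda(\Theta)$.

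This is the corresponding assumption of [1] without the Lipschitz condition on the Jacobian of $\lambda(\cdot)$. Occupancy measures are bounded, so $\lambda(\Theta)$ and $\Theta=g(\lambda(\Theta))$ are compact. Hence a maximizer $\theta^*$ exists whenever $F$ is continuous on $\lambda(\Theta)$ or $R$ is continuous on $\Theta$. We write $D$ for the diameter of $\lambda(\Theta)$ in $\|\cdot\|_\diamond$.

**Theorem 4.2 (Optimality of stationary points).** *Let Assumption 4.1 hold, and let $F$ be finite and continuous on $\lambda(\Theta)$. If $\theta\in\Theta$ and some $u\in\hat\partial R(\theta)$ satisfies $\langle u,y-\theta\rangle\le0$ for all $y\in\Theta$, then $\theta$ solves (2.1).*

### 4.2 Rates of convergence

**Assumption 4.3.** The gradient $\nabla R$ exists and is $L$-Lipschitz on $\Theta$, where $L>0$.

No Lipschitz bound is assumed outside $\Theta$.

**Theorem 4.4 (Rates for parameterized policies).** *Under Assumptions 4.1 and 4.3, the iterates (4.1) with $\eta=1/L$ satisfy, for every $k\ge1$,*

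$$
R(\theta^*)-R(\theta^k)\le\frac{2L\ell^2D^2}{k}\le\frac{4L\ell^2D^2}{k+1}. \tag{4.2}
$$

*If $F$ is also $\mu$-strongly concave for $\|\cdot\|_\diamond$ with $\mu>0$, put $\kappa=L\ell^2/\mu$. Then, for every $k\ge0$,*

$$
\begin{aligned}
R(\theta^*)-R(\theta^k)&\le\Big(1+\frac1{2\kappa}\Big)^{-2k}\big(R(\theta^*)-R(\theta^0)\big)\\
&\le\Big(1-\frac1{1+\kappa}\Big)^k\big(R(\theta^*)-R(\theta^0)\big).
\end{aligned} \tag{4.3}
$$

The last expressions in (4.2) and (4.3) are the bounds stated in [1].

**Remarks.**

**(1)** Appendix G.2 of [1] needs $(1-\alpha)\mu/2-L\ell^2\alpha=0$ and takes $\alpha=1/(1+\kappa)$. The root is in fact $1/(1+2\kappa)$, so that argument gives only the contraction factor $1-1/(1+2\kappa)$. By (4.3), the stated factor is nevertheless correct.

**(2)** Our ascent inequality, Lemma D.1, has one more term than the inequality used in [1] and takes a few more lines to prove. That term removes the recursion analysis and closes the gap in Remark (1). For the $O(1/k)$ rate alone, the inequality of [1] with the usual Frank–Wolfe weights $2/(k+2)$ also gives a short proof.

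**(3)** The sublinear bound must be read for $k\ge1$, because it can fail at $k=0$. Take one state, two actions, and $\pi_\theta=(\theta,1-\theta)$ on $\Theta=[0,1]$. Let $\|\cdot\|_\diamond=(1-\gamma)\|\cdot\|_\infty$ and $F(\lambda)=6t-t^2/2$, where $t=(1-\gamma)\lambda_1$. Then $L=\ell=D=1$, while the gap at $\theta^0=0$ is $11/2>4$.

For tabular policies, the same proof gives a bound in terms of the distribution mismatch.

**Theorem 4.5 (Rate for tabular policies).** *Let $\theta=\pi$ range over all stationary policies. Suppose that $\xi$ is positive and Assumption 4.3 holds. Then, with $\eta=1/L$ and $k\ge1$,*

$$
R(\pi^*)-R(\pi^k)\le\frac{4LS}{(1-\gamma)^2\,k}\,\big\|d^{\pi^*}_\xi/\xi\big\|_\infty^2 .
$$

This implies the bound of [1], which has $20/(k+1)$ in place of $4/k$.

---

# Supplementary Material

## A Related Work

Later work on general utilities, such as [3], computes the policy gradient by the chain rule, with $\nabla F(\lambda(\theta))$ as a reward. This bypasses (3.1) rather than proving it, and the only earlier proof of (3.1) that we know is the one in [1]. The maximization in (3.1) is a rescaled prox-linear step in the sense of [4]. Locating a maximizer by a quadratic bound is a standard device in perturbation analysis.

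The interpolation (C.1) comes from [1], and an earlier form appears in Nesterov and Polyak [5]. The slope used below is that of De Giorgi, Marino and Tosques; see [6]. The inequalities (C.2) are derivative-free versions of [2, Proposition 2], and [2, Proposition 1] already shortens the proof of Theorem 4.2 using a subdifferential chain rule. For tabular policies, Xiao [7] derives the $O(1/k)$ rate for cumulative rewards from gradient domination, and Barakat et al. [8] extend gradient domination to concave utilities.

Keeping a residual at the new iterate is a known way to sharpen descent estimates [9]. For nonconvex objectives that are smooth on all of $\mathbb R^d$, Kong, Jiang and He [10, Theorem 1] prove a rate under a Polyak–Łojasiewicz inequality. In our notation their factor is $(1+3/(4\kappa))^{-1}$, which does not reach the factor stated in [1]. The preprint [11] obtains rates under such an inequality that are tight in certain regimes. We have not compared its constants or hypotheses with ours, and we claim no priority for the sharper factor in (4.3).

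If $R$ is $L$-smooth on all of $\mathbb R^d$, the extra term in Lemma D.1 can be obtained from the cocoercivity inequality [12, Theorem 2.1.5], applied to $R+\frac L2\|\cdot\|^2$. Drori [13] showed that the required form of that inequality can fail on a convex subset, and derived substitutes by subdividing segments. Our use of the midpoint is in that spirit. Exact optimization over a ball, with which we compare the gradient step, is the method studied in [14].

The proofs below do not rely on any of these results.

## B Proof of Theorem 3.1

*Proof.* Taking coordinate vectors for $z$ shows that $\lambda(\cdot)$ is differentiable at $\theta$. Let $J$ be its Jacobian there, and put

$$
\lambda=\lambda(\theta),\qquad z_0=\nabla F(\lambda),\qquad p=J^\top z_0=\nabla R(\theta).
$$

The function maximized in (3.1) is

$$
\Phi_\delta(x)=\inf_z\{\langle z,\lambda+\delta Jx\rangle-F^*(z)\}-\frac\delta2\|x\|^2 .
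$$

By the definition of $F^*$, every term in the infimum is at least $F(\lambda+\delta Jx)$. By concavity, $F^*(z_0)=\langle z_0,\lambda\rangle-F(\lambda)$, so the term at $z_0$ equals $F(\lambda)+\delta\langle p,x\rangle$. Therefore

$$
F(\lambda+\delta Jx)-\frac\delta2\|x\|^2\ \le\ \Phi_\delta(x)\ \le\ F(\lambda)+\frac\delta2\|p\|^2-\frac\delta2\|x-p\|^2. \tag{B.1}
$$

An infimum of affine functions is concave and upper semicontinuous, so $\Phi_\delta$ is strongly concave and upper semicontinuous. By (B.1), it is finite at $0$ and tends to $-\infty$ at infinity. It thus has a unique maximizer $x_\delta$.

Applying (B.1) to the two sides of $\Phi_\delta(p)\le\Phi_\delta(x_\delta)$ gives

$$
\frac12\|x_\delta-p\|^2\le\|p\|^2-\frac{F(\lambda+\delta Jp)-F(\lambda)}{\delta}.
$$

As $\delta\to0_+$, the quotient tends to $\langle z_0,Jp\rangle=\|p\|^2$. Hence $x_\delta\to p$. ∎

## C Proof of Theorem 4.2

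Define the optimality gap and the slope by

$$
\Delta(\theta)=R(\theta^*)-R(\theta),\qquad
\sigma(\theta)=\limsup_{y\to\theta,\ y\in\Theta\setminus\{\theta\}}\frac{[R(y)-R(\theta)]_+}{\|y-\theta\|}.
$$

For use in Supplement D, we allow any modulus of concavity $\mu\ge0$.

*Proof.* For $\theta\in\Theta$ and $\alpha\in[0,1]$, put

$$
r=\|\lambda(\theta^*)-\lambda(\theta)\|_\diamond,\qquad
\theta_\alpha=g\big((1-\alpha)\lambda(\theta)+\alpha\lambda(\theta^*)\big)\in\Theta.
$$

The Lipschitz bound on $g$ and the concavity of $F$ give

$$
\|\theta_\alpha-\theta\|\le\alpha\ell r,\qquad
R(\theta_\alpha)-R(\theta)\ge\alpha\Delta(\theta)+\frac\mu2\alpha(1-\alpha)r^2. \tag{C.1}
$$

If $\Delta(\theta)>0$, divide the second inequality by the first and let $\alpha\to0_+$. This yields $\ell\sigma(\theta)\ge\Delta(\theta)/r+\mu r/2$. Using $r\le D$ and the arithmetic–geometric mean inequality, respectively, we get

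$$
\Delta(\theta)\le\ell D\,\sigma(\theta),\qquad 2\mu\Delta(\theta)\le\ell^2\sigma(\theta)^2. \tag{C.2}
$$

Both bounds also hold when $\Delta(\theta)=0$.

At a point satisfying the hypothesis of the theorem, $R(y)-R(\theta)\le o(\|y-\theta\|)$ for $y\in\Theta$. Thus $\sigma(\theta)=0$, and (C.2) gives $\Delta(\theta)=0$. ∎

## D Proof of Theorem 4.4

### D.1 An ascent inequality

**Lemma D.1.** *Let $\Theta$ be closed and convex, and let Assumption 4.3 hold. For $\theta\in\Theta$, put $\theta^+=\mathrm{Proj}_\Theta\{\theta+\nabla R(\theta)/L\}$. Then every $y\in\Theta$ satisfies*

$$
R(y)-R(\theta^+)\le L\|y-\theta\|^2-\frac{\sigma(\theta^+)^2}{4L}. \tag{D.1}
$$

*Proof.* After translating and dividing $R$ by $L$, we may assume that $\theta=0$ and $L=1$. Write $\theta^+=2h$, so that $h\in\Theta$, and set

$$
f(y)=R(y)-\langle\nabla R(0)-2h,\ y-2h\rangle .
$$

The inner product is nonpositive on $\Theta$, since $2h$ is the projection of $\nabla R(0)$. Thus $R\le f$ on $\Theta$, with equality at $2h$, and so $\sigma(\theta^+)\le\|\nabla f(2h)\|$. It therefore suffices to show that $f(y)-f(2h)\le\|y\|^2-\frac14\|\nabla f(2h)\|^2$.

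We have $\nabla f(0)=2h$. Define $a$ and $b$ by $\nabla f(h)=h+a$ and $\nabla f(2h)=a+b$. The Lipschitz bounds on the two halves of the step read $\|a-h\|\le\|h\|$ and $\|b-h\|\le\|h\|$, that is,

$$
\|a\|^2\le2\langle a,h\rangle,\qquad\|b\|^2\le2\langle b,h\rangle. \tag{D.2}
$$

The quadratic Taylor bounds at $h$ and at $2h$, taken along segments in $\Theta$, are

$$
\begin{aligned}
f(y)-f(h)&\le\langle h+a,y-h\rangle+\tfrac12\|y-h\|^2,\\
f(h)-f(2h)&\le-\langle a+b,h\rangle+\tfrac12\|h\|^2.
\end{aligned}
$$

Add them, then use (D.2) and $2\langle a,y\rangle\le\|a\|^2+\|y\|^2$:

$$
\begin{aligned}
f(y)-f(2h)&\le\tfrac12\|y\|^2+\langle a,y\rangle-\langle2a+b,h\rangle\\
&\le\|y\|^2-\tfrac12\|a\|^2-\tfrac12\|b\|^2\ \le\ \|y\|^2-\tfrac14\|a+b\|^2 .
\end{aligned}
$$

This is the required bound. ∎

From now on, write $\Delta_k=\Delta(\theta^k)$ and $\sigma_k=\sigma(\theta^k)$. Taking $y=\theta=\theta^k$ in (D.1) shows that $\Delta_{k+1}\le\Delta_k$.

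### D.2 Proof of the sublinear rate

*Proof.* Put $B=\ell D$. We use only the following consequence of (C.1), valid for all $\theta\in\Theta$ and $\alpha\in[0,1]$:

$$
\|\theta_\alpha-\theta\|\le\alpha B,\qquad R(\theta_\alpha)-R(\theta)\ge\alpha\Delta(\theta). \tag{D.3}
$$

As before, letting $\alpha\to0_+$ gives $\Delta(\theta)\le B\sigma(\theta)$.

We may assume $\Delta_k>0$. For $j<k$, take $\alpha=1-\Delta_{j+1}/\Delta_j$. Then $R(\theta^j_\alpha)\ge R(\theta^{j+1})$ by (D.3), so (D.1) with $y=\theta^j_\alpha$ forces $\sigma_{j+1}\le2L\alpha B$. Hence

$$
\Delta_{j+1}\le2LB^2\Big(1-\frac{\Delta_{j+1}}{\Delta_j}\Big),
\qquad\text{that is,}\qquad
\frac1{\Delta_{j+1}}-\frac1{\Delta_j}\ge\frac1{2LB^2}.
$$

Summing over $j<k$ gives $\Delta_k\le2LB^2/k$, which proves (4.2). ∎

### D.3 Proof of the exponential rate

*Proof.* Take $\alpha=1/(1+2\kappa)$, so that $L\ell^2\alpha^2=\frac\mu2\alpha(1-\alpha)$. Substitute $y=\theta^k_\alpha$ into (D.1) and apply (C.1). The terms in $r^2$ cancel, and (C.2) gives

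$$
\Delta_{k+1}-(1-\alpha)\Delta_k\le-\frac{\sigma_{k+1}^2}{4L}\le-\frac{\Delta_{k+1}}{2\kappa}.
$$

Since $1-\alpha=(1+\frac1{2\kappa})^{-1}$, this says that $\Delta_{k+1}\le(1+\frac1{2\kappa})^{-2}\Delta_k$. Finally,

$$
\Big(1+\frac1{2\kappa}\Big)^{-2}\le\Big(1+\frac1\kappa\Big)^{-1}=1-\frac1{1+\kappa},
$$

which proves (4.3). ∎

## E Proof of Theorem 4.5

*Proof.* By Section D.2, it suffices to verify (D.3) with

$$
B^2=\frac{2S}{(1-\gamma)^2}\big\|d^{\pi^*}_\xi/\xi\big\|_\infty^2 .
$$

For a policy $\pi$, put $m^\pi=d^\pi_\xi/(1-\gamma)$. Then $m^\pi\ge\xi$ and $\lambda^\pi_{sa}=m^\pi_s\pi(a|s)$. Since $\gamma<1$, the vector $m^\pi$ is the unique solution of the flow equation

$$
m_{s'}=\xi_{s'}+\gamma\sum_{s,a}m_s\,\pi(a|s)P_a(s,s').
$$

For $\alpha\in[0,1]$, define

$$
\bar m=(1-\alpha)m^\pi+\alpha m^{\pi^*},\qquad
w_s=\frac{\alpha m_s^{\pi^*}}{\bar m_s}\in[0,1],\qquad
\pi_\alpha(\cdot|s)=(1-w_s)\pi(\cdot|s)+w_s\pi^*(\cdot|s).
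$$

Then $\bar m_s\pi_\alpha(a|s)=(1-\alpha)\lambda^\pi_{sa}+\alpha\lambda^{\pi^*}_{sa}$. Averaging the flow equations of $\pi$ and $\pi^*$ shows that $\bar m$ solves the flow equation of $\pi_\alpha$. Hence $\lambda^{\pi_\alpha}=(1-\alpha)\lambda^\pi+\alpha\lambda^{\pi^*}$, and concavity gives the second inequality in (D.3).

Two probability vectors are at squared distance at most $2$, and $\bar m\ge\xi$. Therefore

$$
\|\pi_\alpha-\pi\|^2\le2\sum_sw_s^2\le\alpha^2B^2,
$$

which is the first inequality in (D.3). ∎
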